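# POD in average Wasserstein distance: sharp rates, the cost of extra snapshots, and an optimal basis via rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative reduced order models for PDEs with hidden parameters expand the solution over a Proper Orthogonal Decomposition (POD) basis and learn the conditional law of the coefficients. Their accuracy is measured by an average Wasserstein-1 distance (AWD), whereas POD is optimal in mean square. We determine the cost of this mismatch. Suppose that the solutions are bounded and that the best $n$-dimensional basis allows an AWD of order $n^{-\alpha}$. We find the worst-case error of POD, up to constants, for every number $n$ of modes and $N$ of snapshots. With unlimited data it is $n^{-\alpha(\alpha+1)/(2\alpha+1)}$, and no basis computed from a fixed number of moments does better. The error is not monotone in $N$: for an explicit Poisson problem, doubling the number of snapshots multiplies it by a factor of order $n^{9/16}$. We also find the sharp exponent when the solution has finitely many derivatives in the parameters. Finally, we show that a one-pass rule, which keeps each snapshot with probability equal to its distance from the current space, attains the minimax rate $n^{-\alpha}+N^{-\alpha/(\alpha+1)}$.

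## 1 Introduction

Many physical systems are described by a parametrized PDE
$$\mathcal L(u,\mu,\theta)=f(\mu,\theta)\qquad\text{in }\Omega,$$
where $\mu$ is recorded while $\theta$ is random and unobserved. Each $\mu$ then determines a random solution $u_\mu$, and a surrogate has to reproduce its law. Violante, Franco and Manzoni [1] recently proposed the POD-CNF surrogate $\Phi(\mu,z)=\mathbf V\phi(\mu,z)$. Here $\mathbf V$ contains $n$ POD modes, $\phi$ is a conditional normalizing flow, and $z\sim\mathcal N(0,\mathbf I_n)$. Given a density $\xi$ for $\mu$, they measure accuracy by
$$\operatorname{AWD}(\Phi)=\int \mathcal W_1\big(u_\mu,\Phi(\mu,z)\big)\,\xi(\mu)\,d\mu .$$

POD minimizes a mean squared distance, while the AWD is a mean distance. In [1, Corollary 1] the two are connected by Jensen's inequality, which bounds the error due to the basis by the square root of the discarded energy. This does not compare POD with other bases. We therefore ask: *if some linear spaces allow the AWD to decay at a given rate, at what rate do the POD spaces allow it to decay?*

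For deterministic reduced bases, the analogous question is settled by the theorem that greedy bases inherit algebraic decay rates from the Kolmogorov widths [2, 3]. The statistical theory of POD concerns the mean-square error [4, 5], and pointwise-in-time bounds are also available [6]. Minimizing a sum of unsquared distances over subspaces is NP-hard [7], and has been approached through adaptive sampling [8] and convex relaxation [9]. Generalization bounds of order $N^{-1/2}$, up to logarithms, are given in [10]. To our knowledge, the rate achieved by POD for the mean distance has not been determined.

Our setting differs from robust subspace recovery [11], where POD is known to fail because outliers contaminate the data. Here every snapshot comes from the target law, and rare solutions count in the error with their true probability. Likewise, learning curves are known to be non-monotone in various problems [12]. The effect found here is polynomially large, persists as $N\to\infty$, and survives taking the worst case over a class of laws.

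### 1.1 Our contribution

We determine the worst-case error of POD for all $n$ and $N$, without logarithmic gaps, and we identify a simple basis with the minimax rate. If the best spaces have error $n^{-\alpha}$, the decay exponents in $n$ are as follows.

| | Exponent | For $\alpha=3/2$ |
|---|---|---|
| Bound of [1] for POD, $N=\infty$ | $\alpha/2$ | $3/4$ |
| POD, $N=\infty$ (sharp) | $\alpha(\alpha+1)/(2\alpha+1)$ | $15/16$ |
| POD, best choice of $N$ (sharp) | $2\alpha(\alpha+1)/(3\alpha+2)$ | $15/13$ |
| Rejection basis, $N\ge n^{\alpha+1}$ (optimal) | $\alpha$ | $3/2$ |

Section 2 sets up the problem. Section 3 analyzes POD and Section 4 the rejection basis. Section 5 works out an explicit PDE, and Section 6 discusses limitations. Proofs are collected in the appendices.

## 2 Problem formulation

Let $H$ be a real separable Hilbert space, such as $\mathbb R^{N_h}$ or $L^2(\Omega)$, and let the law of $u_\mu\in H$ depend measurably on $\mu$. We write $u$ for the solution at a random parameter $\mu\sim\xi$, and $\mathbb P$ for its law. As in [1, Theorem 1], solutions are bounded. We normalize them so that $\|u\|\le1$ almost surely.

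The snapshots $u_1,\dots,u_N$ are independent copies of $u$. Let $\sigma_j(\mathbf S_N)$ be the singular values of $\mathbf S_N=[u_1,\dots,u_N]$, and let $\lambda_j$ be the eigenvalues of $\mathbf C=\mathbb E[u\otimes u]$, both in decreasing order. The *POD space* $\mathcal V_{n,N}$ is spanned by the $n$ leading left singular vectors of $\mathbf S_N$. The *ideal POD space* $\mathcal V_{n,\infty}$ is spanned by the $n$ leading eigenvectors of $\mathbf C$. Directions with zero energy are omitted, and ties are broken by any measurable rule.

For a subspace $\mathcal V$, set
$$D(\mathcal V)=\int\operatorname{dist}(v,\mathcal V)\,\mathbb P(dv).$$
This is exactly the best accuracy that a basis permits.

**Lemma 1.** *If $\mathbf V:\mathbb R^n\to H$ is a linear isometry with range $\mathcal V$, the minimum of $\operatorname{AWD}(\mathbf V\phi)$ over measurable $\phi$ equals $D(\mathcal V)$.*

*Proof.* See Appendix A.

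In particular, our lower bounds apply whatever latent model is used and however it is trained.

### 2.1 Average widths and worst-case risks

Define the *average widths* $\delta_k=\inf_{\dim\mathcal V\le k}D(\mathcal V)$. For $\alpha>0$, let $\mathscr C_\alpha$ be the class of laws on the unit ball with
$$\delta_k\le(k+1)^{-\alpha}\qquad\text{for all }k\ge0 .$$
We compare
$$\mathcal R^{\rm POD}(n,N)=\sup_{\mathbb P\in\mathscr C_\alpha}\mathbb E\,D(\mathcal V_{n,N}),\qquad \mathcal R^*(n,N)=\inf_{\widehat{\mathcal V}}\sup_{\mathbb P\in\mathscr C_\alpha}\mathbb E\,D(\widehat{\mathcal V}).$$
The infimum runs over all rules, possibly randomized, that map $N$ snapshots to a space of dimension at most $n$.

Worst cases are taken with $\dim H=\infty$. Upper bounds hold in every $H$ with the same constants, so they are mesh independent. We write $\asymp$ for equality up to positive constants independent of $n$ and $N$.

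## 3 The POD basis

**An oracle inequality: idea and motivation.** The discarded energy can be dominated by rare solutions that contribute little to the mean distance. The following bounds replace it by an average width and the *largest* discarded eigenvalue.

**Lemma 2.** *For every law on the unit ball, every $k\ge0$ and all $n,N\ge1$,*
$$D(\mathcal V_{n,\infty})\le\delta_k+\sqrt{k\lambda_{n+1}},\tag{1}$$
$$\mathbb E\,D(\mathcal V_{n,N})\le2\sqrt2\,\big(\delta_k+\sqrt k\,\gamma_{n,N}\big)+\frac{2k}{N+1},\qquad \gamma_{n,N}:=\frac{\mathbb E\,\sigma_{n+1}(\mathbf S_{N+1})}{\sqrt{N+1}}.\tag{2}$$

*Proof.* See Appendix A.

These inequalities lead to our main result. Set
$$\beta=\frac{\alpha(\alpha+1)}{2\alpha+1},\qquad N_*=n^{2(\alpha+1)^2/(3\alpha+2)}.$$

**Theorem 1.** *For all $n\ge1$ and $1\le N\le\infty$, with constants depending only on $\alpha$,*
$$\mathcal R^{\rm POD}(n,N)\asymp\begin{cases}N^{-\alpha/(\alpha+1)},&N\le N_*,\\[2pt] \big(N\,n^{-2\alpha-2}\big)^{\alpha/(2\alpha+1)},&N_*\le N\le n^{\alpha+1},\\[2pt] n^{-\beta},&N\ge n^{\alpha+1}.\end{cases}$$

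*Proof.* See Appendix A.

Since $\alpha/2<\beta<\alpha$, ideal POD converges faster than the energy bound guarantees, but it is not rate optimal for any $\alpha$. Moreover, the risk *increases* with $N$ in the middle range. Its smallest order is $n^{-2\alpha(\alpha+1)/(3\alpha+2)}$, reached at $N\asymp N_*$.

To see the mechanism, consider a direction excited with probability $p$ and amplitude $a$. It contributes $pa$ to the AWD, but POD ranks it by $pa^2$. Rare large events can therefore displace frequent small ones that matter more. A finite sample limits this effect, because it mostly misses events with $p\ll1/N$.

**Higher moments.** One might try to tell the two kinds of direction apart using kurtosis or other higher moments. This does not improve the worst case.

**Theorem 2.** *Fix an integer $M\ge2$. Every rule that selects a space $\mathcal V$ of dimension at most $n$ from the exact moments $\mathbb E[u^{\otimes i}]$, $i\le M$, satisfies*
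$$\sup_{\mathbb P\in\mathscr C_\alpha}D(\mathcal V)\ge c(\alpha,M)\,n^{-\beta}.$$

*Proof.* See Appendix A.

**Smooth dependence on the parameters.** Regularity restricts how large a rare event can be, and reduces the loss. For integers $r,d\ge1$, let $\mathscr C_\alpha^{r,d}\subset\mathscr C_\alpha$ consist of the laws of maps $u\in C^r([0,1]^d;H)$ evaluated at a uniform point $(\mu,\theta)$, where all partial derivatives of order at most $r$ have norm at most one.

**Theorem 3.** *If $s:=r/d\le\alpha$, then*
$$\sup_{\mathbb P\in\mathscr C^{r,d}_\alpha}D(\mathcal V_{n,\infty})\asymp n^{-\beta_s},\qquad \beta_s=\alpha\,\frac{(\alpha+1)(2s+1)}{(2\alpha+1)(s+1)}.$$

*Proof.* See Appendix A.

Smoothness alone gives the rate $n^{-s}$, and $\beta_s<\alpha$ whenever $s<\alpha$. Thus POD can lose part of any decay beyond what smoothness explains.

**Remark 1 (Analytic problems).** If $u$ extends holomorphically to a complex neighborhood of $[0,1]^d$, the loss is only logarithmic:
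$$D(\mathcal V_{n,\infty})\le C(u)\,\delta_n\log^d(e/\delta_n).$$
Indeed, let $R$ be the residual of $u$ after projection onto a space $\mathcal V$, and put $D=D(\mathcal V)$. Then $R$ is uniformly within $Ce^{-cm}$ of a polynomial $T$ of degree $m$ in each variable. Nikolskii's inequality gives $\sup\|T\|\le Cm^{2d}\,\mathbb E\|T\|$. Taking $m\asymp\log(e/D)$ yields $\mathbb E\|R\|^2\le D\sup\|R\|\le CD^2\log^{2d}(e/D)$. The claim follows from the mean-square optimality of POD.

**Other Wasserstein orders.** For $\mathcal W_q$, the role of $D$ is played by $D_q(\mathcal V)=(\mathbb E\operatorname{dist}(u,\mathcal V)^q)^{1/q}$. POD turns out to be rate optimal only for $q=2$.

**Proposition 1.** *Let $1\le q<\infty$, $q_-=\min(q,2)$ and $q_+=\max(q,2)$. If $\mathscr C_\alpha$ is defined using $D_q$ in place of $D$, then*
$$\sup_{\mathbb P\in\mathscr C_\alpha} D_q(\mathcal V_{n,\infty})\asymp n^{-\alpha(q_-\alpha+1)/(q_+\alpha+1)}.$$

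*Proof.* See Appendix A.

## 4 The rejection basis

### 4.1 Theoretical rationale

A basis suited to the AWD should favor directions according to $pa$. The following rule does so.

> **Algorithm 1.** Start from $\mathcal U=\{0\}$. For $i=1,\dots,N$, as long as $\dim\mathcal U<n$, accept $u_i$ with probability $\operatorname{dist}(u_i,\mathcal U)$. On acceptance, replace $\mathcal U$ by $\mathcal U+\operatorname{span}\{u_i\}$. Return the final space $\mathcal U_{n,N}$.

Accepted snapshots are drawn proportionally to their distance from the current space. This sampling law is due to Deshpande and Varadarajan [8], who use polynomially many points in $k$ to compete with the best $k$-dimensional space. Acceptance rules of this kind appear in online facility location [13] and, with squared distances, in kernel quadrature [14]. What we add is rate optimality and the sharp dependence on $N$. The proof adapts the determinant argument of [3] to average widths.

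**Theorem 4.** *For all finite $n,N\ge1$,*
$$\sup_{\mathbb P\in\mathscr C_\alpha}\mathbb E\,D(\mathcal U_{n,N})\asymp\mathcal R^*(n,N)\asymp n^{-\alpha}+N^{-\alpha/(\alpha+1)}.$$
*Without a cap on the dimension, every $\mathbb P\in\mathscr C_\alpha$ satisfies*
$$\mathbb E\,D(\mathcal U_{\infty,N})\le CN^{-\alpha/(\alpha+1)},\qquad \mathbb E\dim\mathcal U_{\infty,N}\le CN^{1/(\alpha+1)}.$$

*Proof.* See Appendix B.

### 4.2 Practical implementation

Algorithm 1 is a Gram–Schmidt process with one coin flip per snapshot. In $\mathbb R^{N_h}$ it needs $O(NnN_h)$ operations and $O(nN_h)$ memory. Its spaces are nested, so further snapshots never increase the error. It requires a bound on $\|u\|$ for the normalization, but no knowledge of $\alpha$. The output is an orthonormal basis, which can replace the POD matrix in the pipeline of [1].

## 5 An explicit test case

Consider $-u''=f$ on the circle $\mathbb R/2\pi\mathbb Z$, with zero-mean solutions and the $L^2$ norm. The system has the following parameters.

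- **Conditioning parameter.** An angle $\mu$, uniform on the circle.
- **Hidden parameter.** A symmetric integer $\theta$ with $\Pr(|\theta|\ge j)=\frac12j^{-3/2}$ for $j\ge1$.

If $\theta=0$, the load consists of two opposite point forces at $\mu$ and $\mu+\pi$. Otherwise it is proportional to $\sin(2\theta x)$. The loads are scaled so that $\|u\|=1$. Thus
$$u=g_\mu:=c\sum_{j\ge1\text{ odd}}j^{-2}\cos\big(j(x-\mu)\big)\quad\text{if }\theta=0,\qquad u=\frac{\sin(2\theta x)}{\sqrt\pi}\quad\text{otherwise}.$$
Normalizing the snapshots or subtracting the population mean leaves this law unchanged.

**Theorem 5.** *For this problem $\delta_n\asymp n^{-3/2}$. There are dimensions $n=n(N)\asymp N^{2/5}$ such that, for all large $N$,*
$$\mathbb E\,D(\mathcal V_{n,N})\asymp n^{-3/2},\qquad\text{but}\qquad \mathbb E\,D(\mathcal V_{n,N'})\asymp n^{-15/16}\quad\text{uniformly in }2N\le N'\le\infty.$$
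*In contrast, $\mathbb E\,D(\mathcal U_{n,N'})\asymp n^{-3/2}$ for every finite $N'\ge N$.*

*Proof.* See Appendix C.

For this single law, POD is optimal up to a constant with $N$ snapshots. Doubling the data loses a factor of order $n^{9/16}$, and no further amount of data recovers it.

## 6 Conclusions

The mean-square optimality of POD does not carry over to the average Wasserstein distance, even at the level of rates. We have determined the loss for all numbers of modes and snapshots, and shown that a one-pass rule removes it. The results have the following limitations.

- They concern the basis. The error of learning the latent law must be added to our upper bounds.
- They are worst-case statements, together with one constructed example. We make no claim that the benchmarks of [1] show this loss.
- The comparisons in $N$ keep $n$ fixed. An energy threshold can preserve accuracy by enlarging $n$, and hence the latent model.
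- Theorem 3 and Proposition 1 cover only $N=\infty$, and Algorithm 1 is proved optimal only for algebraic decay.

## Appendix A. Proofs of Sections 2 and 3

Throughout, the vectors $e_j$ and $f_j$ are jointly orthonormal. When a law is specified by its atoms, any remaining mass is placed at $0$. On $\mathscr C_\alpha$ we have $\delta_{\lfloor x\rfloor}\le x^{-\alpha}$ for all $x>0$. We use three elementary facts.

**(F1)** If $\dim\mathcal V\le n$, then $\sum_{j\le2n}\operatorname{dist}(e_j,\mathcal V)\ge\sum_{j\le2n}\operatorname{dist}(e_j,\mathcal V)^2\ge n$.

**(F2)** If the columns of $\mathbf S$ have distances $\Delta_i$ from a space of dimension at most $m\le n$, then
$$\sigma_{n+1}(\mathbf S)\le\min\Big\{\Big(\frac{\sum_i\Delta_i^2}{n+1-m}\Big)^{1/2},\ \frac{\sum_i\Delta_i}{n+1-m}\Big\}.$$
Indeed, by Weyl's inequality, $\sigma_{n+1}(\mathbf S)$ is at most the $(n+1-m)$-th singular value of the residual matrix. That matrix has squared Frobenius norm $\sum\Delta_i^2$ and nuclear norm at most $\sum\Delta_i$.

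**(F3)** Suppose $2n$ events each have probability at least $p\ge16/N$. Then, with probability at least $1/2$, at least $n$ of them have frequency at least $p/2$ in $N$ independent trials. Indeed, each falls short with probability at most $1/4$ by Chebyshev's inequality, and Markov's inequality applies to the number that fall short.

**Proof of Lemma 1.** Under every coupling, $\|u_\mu-\mathbf V\phi(\mu,z)\|\ge\operatorname{dist}(u_\mu,\mathcal V)$. Conversely, every probability kernel into $\mathbb R^n$ is the law of a jointly measurable function of the parameter and a uniform variable [15, Lemma 3.22]. Hence we may choose $\phi(\mu,z)$ with the law of $\mathbf V^\top u_\mu$. The coupling $(u_\mu,\mathbf V\mathbf V^\top u_\mu)$ then attains the bound. ∎

**Proof of Lemma 2.** Fix a space $\mathcal V$ of dimension at most $k$. It suffices to prove both bounds with $D(\mathcal V)$ in place of $\delta_k$.

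For (1), let $Q$ be the orthogonal projector onto $\mathcal V_{n,\infty}^\perp$, and $\Pi$ the one onto $Q\mathcal V$. Then
$$\|Qu\|\le\operatorname{dist}(Qu,Q\mathcal V)+\|\Pi Qu\|\le\operatorname{dist}(u,\mathcal V)+\|\Pi u\|.$$
Since $Q\mathcal V\subset\mathcal V_{n,\infty}^\perp$, we have $\mathbb E\|\Pi u\|^2=\operatorname{tr}(\Pi\mathbf C)\le k\lambda_{n+1}$. This proves (1).

For (2), we combine a leave-one-out argument with the inverse-distance weights of iteratively reweighted least squares (see [9]). Take $L=N+1$ snapshots. Let $\Delta_i=\operatorname{dist}(u_i,\mathcal V)$, fix any $\bar\Delta>L^{-1}\sum_i\Delta_i$, and put $w_i=\Delta_i+\bar\Delta$. Then
$$w_i\ge\bar\Delta,\qquad \sum_iw_i\le2L\bar\Delta,\qquad \sum_i\Delta_i^2/w_i\le L\bar\Delta.$$
Let $\mathbf X$ have columns $u_i/\sqrt{w_i}$, and let $P$ be the orthogonal projector onto $\mathcal V$. Let $\Gamma$ be the orthogonal projector of $\mathbb R^L$ onto $(\ker P\mathbf X)^\perp$. Then $\operatorname{tr}\Gamma\le k$ and
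$$\mathbf X(\mathbf I-\Gamma)=(I-P)\mathbf X(\mathbf I-\Gamma).$$
The columns $y_i$ of this matrix therefore satisfy $\sum_i\|y_i\|^2\le\|(I-P)\mathbf X\|_F^2\le L\bar\Delta$.

The set $G=\{i:\Gamma_{ii}\le1/2\}$ omits at most $2k$ indices. For $i\in G$, define
$$a^{(i)}_j=\frac{\Gamma_{ji}}{1-\Gamma_{ii}}\sqrt{\frac{w_i}{w_j}}\qquad(j\ne i).$$
By the definition of $y_i$ and the identity $\sum_j\Gamma_{ji}^2=\Gamma_{ii}$,
$$u_i=\sum_{j\ne i}a^{(i)}_ju_j+\frac{\sqrt{w_i}}{1-\Gamma_{ii}}\,y_i,\qquad |a^{(i)}|\le2\sqrt{w_i\Gamma_{ii}/\bar\Delta}.\tag{3}$$

Let $Q_i$ project onto the orthogonal complement of the POD space computed without $u_i$. Deleting a column does not increase singular values, so $\|Q_i\sum_{j\ne i}a_ju_j\|\le\sigma|a|$ for every $a$, where $\sigma=\sigma_{n+1}(\mathbf S_L)$. We apply $Q_i$ to (3) for $i\in G$ and use $\|u_i\|\le1$ otherwise. By the Cauchy–Schwarz inequality,
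$$\sum_i\|Q_iu_i\|\le2k+2\sum_i\sqrt{w_i}\Big(\|y_i\|+\sigma\sqrt{\Gamma_{ii}/\bar\Delta}\Big)\le2k+2\sqrt2\,L\bar\Delta+2\sqrt{2kL}\,\sigma .$$
Let $\bar\Delta$ decrease to $L^{-1}\sum\Delta_i$, take expectations, and divide by $L$. Since $\mathbb E\|Q_iu_i\|=\mathbb E\,D(\mathcal V_{n,N})$ for every $i$, we obtain (2). ∎

**Proof of Theorem 1.** Put $\Lambda=\min\{n^{-\alpha-1},Nn^{-2\alpha-2}\}$. The claim is equivalent to
$$\mathcal R^{\rm POD}(n,N)\asymp\max\big\{N^{-\alpha/(\alpha+1)},\ \Lambda^{\alpha/(2\alpha+1)}\big\},\tag{4}$$
since the two terms cross at $N=N_*$.

*Upper bound.* Let $m=\lfloor n/2\rfloor$ and $b=\delta_m/(n+1-m)\le(n/2)^{-\alpha-1}$. By (F2), $\Delta_i^2\le\Delta_i$ and Jensen's inequality,
$$\gamma_{n,N}\le\min\{\sqrt b,\ \sqrt{N+1}\,b\}\le C\sqrt\Lambda.$$
Similarly, $\sum_{j>m}\lambda_j\le\delta_m$ gives $\lambda_{n+1}\le b$. Set $x=\min\{\Lambda^{-1/(2\alpha+1)},N^{1/(\alpha+1)}\}$ and $k=\lfloor x\rfloor$. Each of $\delta_k$, $\sqrt{k\Lambda}$ and $k/N$ is at most $x^{-\alpha}$. Lemma 2 now gives the upper bound in (4).

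*Lower bound.* The first term in (4) bounds the risk of every rule from below, as shown in Appendix B. If $N<64n$, then $\Lambda\le CN^{-2\alpha-1}$, and that term dominates up to a constant. Assume therefore $64n\le N\le\infty$, and set
$$\eta=4^{-(\alpha+1)(2\alpha+1)}n^{-\alpha-1},\qquad p=\max\{\eta,16/N\},\qquad \lambda=\eta^2/p,\qquad k=\big\lceil(4/\lambda)^{1/(2\alpha+1)}\big\rceil.$$
Then $\lambda\asymp\Lambda$ and $p\le1/(4n)$. Hence $k\le16^{\alpha+1}n+1$ and $k+2n\le4^{2\alpha+3}n$, which gives
$$2n\eta\le\tfrac12(k+2n)^{-\alpha}.\tag{5}$$

Give mass $1/(2k)$ to each point $k^{-\alpha}e_j$, $j\le k$, and mass $p$ to each point $(\eta/p)f_j$, $j\le2n$. For $\ell<k$ we have $\delta_\ell\le\mathbb E\|u\|=\frac12k^{-\alpha}+2n\eta$. For $k\le\ell<k+2n$ we have $\delta_\ell\le2n\eta$, and all later widths vanish. By (5), this law lies in $\mathscr C_\alpha$.

Its empirical covariance is diagonal. By (F3), with probability at least $1/2$, at least $n$ of the $f_j$ have eigenvalue at least $\lambda/2$. The eigenvalue of a given $e_j$ has mean $\frac12k^{-2\alpha-1}\le\lambda/8$, so it is below $\lambda/2$ with probability at least $3/4$. For $N=\infty$ both events are certain. When both occur, $e_j\perp\mathcal V_{n,N}$. Thus
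$$\mathbb E\,D(\mathcal V_{n,N})\ge k^{-\alpha}/8\ge c\Lambda^{\alpha/(2\alpha+1)}.\qquad∎$$

**Proof of Theorem 2.** We use moment matching, in the spirit of [16]. Put
$$k=\lceil n^{(\alpha+1)/(2\alpha+1)}\rceil\le n,\qquad \rho=ck^{-\alpha},\qquad p=\frac{(2n)^{-\alpha-1}}{4M},\qquad t_i=\frac iM\quad(1\le i\le M),$$
with $c\le1$. The Vandermonde system $\sum_i\omega_it_i^{2\ell}=\rho^{2\ell}$, $1\le\ell\le M$, has a solution with $|\omega_i|\le C_M\rho^2$. Since $\rho^2/k\le c^2n^{-\alpha-1}$, we can fix $c=c(\alpha,M)$ so that $|\omega_i|/(2k)\le p$.

For each $I\subset\{1,\dots,2n\}$ of size $k$, define a symmetric law $\mathbb P_I$ as follows.

- For $j\le 2n$ outside $I$, each pair $\pm t_ie_j$ has total mass $p$.
- For $j\in I$, each pair $\pm t_ie_j$ has total mass $p-\omega_i/(2k)$, and an additional pair $\pm\rho e_j$ has total mass $1/(2k)$.

The pairs $\pm t_ie_j$ together have mass at most $\frac12(2n)^{-\alpha}$. Hence $\delta_\ell\le k^{-\alpha}$ for $\ell<k$, and $\delta_\ell\le(2n)^{-\alpha}$ for $k\le\ell<2n$. Later widths vanish, so $\mathbb P_I\in\mathscr C_\alpha$.

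Odd moments vanish, and even moments of order at most $2M$ do not depend on $I$. The rule therefore returns the same $\mathcal V$ for every $I$. By (F1), the average of $D(\mathcal V)$ over $I$ is at least $\frac{\rho}{4n}\sum_{j\le2n}\operatorname{dist}(e_j,\mathcal V)\ge\rho/4\asymp n^{-\beta}$. ∎

**Proof of Theorem 3.** Put $x=n^{\beta_s/\alpha}\le n$.

*Upper bound.* For $m\ge1$, choose $\mathcal V$ with $\dim\mathcal V\le m$ and $D(\mathcal V)\le m^{-\alpha}$. The residual $R$ of $u$ after projection onto $\mathcal V$ obeys the same derivative bounds as $u$. Divide $[0,1]^d$ into equal cubes of volume $v\asymp m^{-(\alpha+1)/(s+1)}$. On each cube, $R$ is within $Cv^s$ of a Taylor polynomial $T$ of degree $r-1$.

Call a cube *heavy* if the mean of $\|R\|$ over it exceeds $v^s$. There are at most $m^{-\alpha}v^{-1-s}\le Cm$ heavy cubes. On any other cube, the mean of $\|T\|$ is at most $Cv^s$. Equivalence of norms for the scalar polynomials $\langle T,e\rangle$, $\|e\|=1$, then gives $\sup\|R\|\le Cv^s$ on that cube.

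Add to $\mathcal V$ the Taylor coefficients from the heavy cubes. The resulting space $\mathcal V'$ has dimension at most $C_1m$, and $\operatorname{dist}(u,\mathcal V')\le Cv^s$ everywhere. Hence
$$\sum_{j>C_1m}\lambda_j\le\mathbb E\operatorname{dist}(u,\mathcal V')^2\le Cv^sm^{-\alpha}.$$
For $n\ge2C_1$, the choice $m=\lfloor n/(2C_1)\rfloor$ yields $\lambda_{n+1}\le Cn^{-(\alpha+1)(2s+1)/(s+1)}=Cx^{-2\alpha-1}$. Now apply (1) with $k=\lfloor x\rfloor$. Smaller $n$ are absorbed in the constant.

*Lower bound.* Let $v=n^{-(\alpha+1)/(s+1)}\le1/n$ and $k=\lfloor x\rfloor+1\le2n$, so that $k^{-2\alpha-1}<v^{2s+1}$. Place $k$ disjoint cubes of volume $4^{-d}/k$ in one half of $[0,1]^d$, and $n$ disjoint cubes of volume $4^{-d}v$ in the other. Let $\chi_j$ and $\tilde\chi_j$ be copies of one smooth nonnegative bump, rescaled to be supported inside these cubes. Set
$$u=c\Big(k^{-\alpha}\sum_{j\le k}\chi_je_j+v^s\sum_{j\le n}\tilde\chi_jf_j\Big).$$
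Derivatives of order at most $r$ are bounded by $Cc(k^{s-\alpha}+1)$. Also $\delta_\ell\le Cc(k^{-\alpha}+n^{-\alpha})$ for $\ell<k$, and $\delta_\ell\le Ccn^{-\alpha}$ for $k\le\ell<k+n$. Later widths vanish. The law thus lies in $\mathscr C^{r,d}_\alpha$ for a small constant $c$.

The covariance is diagonal. Up to a common factor, its eigenvalues are $k^{-2\alpha-1}$ on the $e_j$ and $v^{2s+1}$ on the $f_j$. POD selects the $f_j$, and its error is of order $k^{-\alpha}\asymp n^{-\beta_s}$. ∎

**Proof of Proposition 1.** Put $x=n^{(q_-\alpha+1)/(q_+\alpha+1)}\le n$. Since $\|u\|\le1$, we have $D_2^2\le D_q^{q_-}$, and hence $\lambda_{n+1}\le Cn^{-q_-\alpha-1}$. In the proof of (1), the $L^q$ norm of $\Pi u$ is at most $(k\lambda_{n+1})^{1/q_+}$. Taking $k=\lfloor x\rfloor$ gives the upper bound $Cx^{-\alpha}$.

For the lower bound, let a *frequent block* of size $j$ consist of $j$ orthogonal atoms of norm $j^{-\alpha}$ and mass $1/(2j)$ each. Let a *rare block* consist of $j$ orthonormal atoms of mass $\frac12j^{-q\alpha-1}$ each. Both have $L^q$ norm $2^{-1/q}j^{-\alpha}$.

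Take $k=\lfloor x\rfloor+1\le2n$. If $q\le2$, combine a rare block of size $n$ with an orthogonal frequent block of size $k$. If $q>2$, exchange the two types. The widths are at most $k^{-\alpha}+n^{-\alpha}$ for $\ell<k$, at most $n^{-\alpha}$ for $k\le\ell<k+n$, and zero afterwards. So a constant multiple of $u$ lies in the class. The two blocks have eigenvalues $\frac12n^{-q_-\alpha-1}>\frac12k^{-q_+\alpha-1}$. POD discards the block of size $k$, with error of order $x^{-\alpha}$. ∎

## Appendix B. Proof of Theorem 4

*Step 1: a recursion for the error.* Run Algorithm 1 on an infinite stream with no cap. Let $\mathcal U_j$ be the span of the first $j$ accepted snapshots, or of all of them if there are fewer. Put $\varepsilon_j=D(\mathcal U_j)$ and $\bar\varepsilon_j=\mathbb E\varepsilon_j$. If $\varepsilon_j=0$, no further snapshot is accepted. Otherwise another one is accepted almost surely, with conditional law $\operatorname{dist}(v,\mathcal U_j)\,\mathbb P(dv)/\varepsilon_j$.

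Fix $m\ge1$, condition on $\mathcal U_j$, and let $Q$ project onto $\mathcal U_j^\perp$. A product of successive distances is the norm of an exterior product. So, on the event $\varepsilon_{j+2m-1}>0$, the next $2m$ accepted snapshots have density
$$\frac{\|Qv_1\wedge\dots\wedge Qv_{2m}\|}{\varepsilon_j\varepsilon_{j+1}\cdots\varepsilon_{j+2m-1}}$$
with respect to $\mathbb P^{\otimes2m}$. Since the errors are nonincreasing,
$$\mathbb E\big[\varepsilon_{j+2m}^{2m}\mid\mathcal U_j\big]\le\mathbb E\big[\varepsilon_j\cdots\varepsilon_{j+2m-1}\mid\mathcal U_j\big]\le\int\|Qv_1\wedge\dots\wedge Qv_{2m}\|\,d\mathbb P^{\otimes2m}.\tag{6}$$

Let $\dim\mathcal V\le m$. Split $Qv_i=v_i'+v_i''$ orthogonally, with $v_i'\in Q\mathcal V$. Under $\mathbb P$, both parts have mean norm at most $\varepsilon_j$, and $v_i''$ also has mean norm at most $D(\mathcal V)$. Expand the exterior product into $4^m$ terms. Those with more than $m$ factors $v_i'$ vanish. By Hadamard's inequality and independence, each remaining term has mean norm at most $\varepsilon_j^mD(\mathcal V)^m$.

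Hence (6) is at most $(4\varepsilon_j\delta_m)^m$. Two applications of Jensen's inequality give
$$\bar\varepsilon_{j+2m}\le2\sqrt{\bar\varepsilon_j\,\delta_m}.\tag{7}$$

Suppose that $\delta_m\le Am^{-\alpha}$ for all $m\ge1$, with $A\ge1$. Starting from $\bar\varepsilon_2\le1$ and using (7) with $j=2m$, induction gives $\bar\varepsilon_{2m}\le4^{\alpha+1}Am^{-\alpha}$ for $m=1,2,4,\dots$ By monotonicity,
$$\bar\varepsilon_k\le4^{2\alpha+1}Ak^{-\alpha}\qquad(k\ge1).\tag{8}$$

*Step 2: finitely many snapshots.* Let $J_i$ count the acceptances among the first $i$ snapshots, and fix $1\le k\le n$. The variables $Z_i=\varepsilon_{J_i}\mathbf 1_{\{J_i<k\}}$ are nonincreasing in $i$. Moreover, $Z_i$ is the conditional probability that snapshot $i+1$ increases $\min(J_i,k)$. Hence
$$N\,\mathbb EZ_N\le\sum_{i=0}^{N-1}\mathbb EZ_i=\mathbb E\min(J_N,k)\le k.$$
Since $D(\mathcal U_{n,N})\le\varepsilon_k+Z_N$, we obtain
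$$\mathbb E\,D(\mathcal U_{n,N})\le\bar\varepsilon_k+k/N.\tag{9}$$
Taking $k=\min\{n,\lceil N^{1/(\alpha+1)}\rceil\}$ and using (8) proves the upper bounds on the error, also for $n=\infty$. Finally,
$$\mathbb E\dim\mathcal U_{\infty,N}=\sum_{i=0}^{N-1}\mathbb E\varepsilon_{J_i}\le1+C\sum_{i=1}^{N-1}i^{-\alpha/(\alpha+1)}\le CN^{1/(\alpha+1)}.$$

*Step 3: lower bounds for every rule.* The uniform law on the points $(2n)^{-\alpha}e_j$, $j\le2n$, lies in $\mathscr C_\alpha$. By (F1), every space of dimension at most $n$ has error at least $\frac12(2n)^{-\alpha}$ under this law.

Next, put $m=\lceil(2N)^{1/(\alpha+1)}\rceil$ and $p=m^{-\alpha-1}\le1/(2N)$. Take orthonormal vectors $e_{i,j}$, with $i\le m$ and $j\le2n$, and draw $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,2n\}$. The law giving mass $p$ to each $e_{i,j_i}$ lies in $\mathscr C_\alpha$, since its support spans $m$ dimensions and $\mathbb E\|u\|=m^{-\alpha}$.

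The $i$-th atom is absent from the sample with probability at least $1-Np\ge1/2$. Conditionally on its absence, $j_i$ is uniform and independent of the output space. By (F1), the atom then has mean distance at least $1/2$ from that space. The average risk is therefore at least $mp/4\ge cN^{-\alpha/(\alpha+1)}$. ∎

## Appendix C. Proof of Theorem 5

*Step 1: widths.* Let $\mathcal E_k$ be the $2k$-dimensional span of the sines and cosines of the first $k$ odd frequencies. Then
$$\operatorname{dist}(g_\mu,\mathcal E_k)\le Ck^{-3/2}\qquad\text{for every }\mu.\tag{10}$$
Adding $\sin(2jx)$ for $j\le k$ shows that $\delta_{3k}\le Ck^{-3/2}$.

The covariance of $g_\mu$ has $j$-th eigenvalue of order $j^{-4}$. If $\dim\mathcal V\le k$, the variable $\operatorname{dist}(g_\mu,\mathcal V+\mathcal E_k)$ therefore has second moment at least $ck^{-3}$. It is bounded by $Ck^{-3/2}$, so
$$\mathbb E\operatorname{dist}(g_\mu,\mathcal V)\ge ck^{-3/2}.\tag{11}$$
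Hence $\delta_n\asymp n^{-3/2}$.

*Step 2: choice of $n$.* The probabilities $p_j=\Pr(|\theta|=j)$, $j\ge1$, are decreasing, and $p_j\sim\frac34j^{-5/2}$. Let $K_N$ count the distinct nonzero values of $|\theta|$ among $N$ snapshots. Dominated convergence gives
$$N^{-2/5}\,\mathbb EK_N=N^{-2/5}\sum_{j\ge1}\big(1-(1-p_j)^N\big)\longrightarrow\kappa:=\int_0^\infty\big(1-e^{-\frac34t^{-5/2}}\big)\,dt.$$
Occupancy indicators are negatively associated, so their sum obeys the Chernoff bound [17]
$$\Pr\big(|K_N-\mathbb EK_N|\ge t\,\mathbb EK_N\big)\le2e^{-t^2\mathbb EK_N/3}\qquad(0<t<1).$$
Choose $n=\lceil2^{1/5}\kappa N^{2/5}\rceil$. Then $\mathbb EK_{N+1}/n\to2^{-1/5}<0.9$ and $\mathbb EK_{2N}/n\to2^{1/5}>1$. For large $N$, it follows that
$$\Pr(K_{N+1}>0.9n)+\Pr(K_{2N}<n)\le e^{-cn}.\tag{12}$$

*Step 3: POD with $N$ snapshots.* If $K_{N+1}\le0.9n$, the observed sines together with $\mathcal E_{\lfloor n/40\rfloor}$ span at most $0.95n$ dimensions. By (10) and (F2), we then have $\sigma_{n+1}(\mathbf S_{N+1})\le C\sqrt{N+1}\,n^{-2}$. In all cases this singular value is at most $\sqrt{N+1}$. So (12) gives $\gamma_{n,N}\le Cn^{-2}$, and (2) with $k=n$ yields $\mathbb E\,D(\mathcal V_{n,N})\le Cn^{-3/2}$.

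The same upper bound for $\mathcal U_{n,N'}$, $N'\ge N$, follows from (8) and (9) with $k=n$. Step 1 supplies both lower bounds.

*Step 4: POD with $N'\ge2N$ snapshots.* A constant multiple of $u$ has law in $\mathscr C_{3/2}$, so (4) gives the upper bound $Cn^{-15/16}$.

For the lower bound, set $\tau=p_{2n}/16\asymp n^{-5/2}$. The empirical covariance splits into an odd-frequency block and an even-frequency block. In the latter, the eigenvalue of $\sin(2jx)$ is the fraction of snapshots with $|\theta|=j$. With probability at least $1/2$, at least $n$ of these eigenvalues are at least $\tau$:

- If $N'\le1/\tau$, every observed value of $|\theta|$ qualifies, and (12) applies.
- If $1/\tau<N'<\infty$, apply (F3) with $p=p_{2n}$.
- If $N'=\infty$, use $p_n\ge\tau$.

On this event, the POD space lies in the span of the eigenvectors with eigenvalue at least $\tau$. By (10), the eigenvalues of the odd block beyond the first $2k$ sum to at most $Ck^{-3}$. That block therefore has at most $2k+Ck^{-3}/\tau$ eigenvalues of size at least $\tau$. For $k=\lceil n^{5/8}\rceil$, this number is at most $Cn^{5/8}$. Since $g_\mu$ is orthogonal to the even block, (11) gives
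$$\mathbb E\,D(\mathcal V_{n,N'})\ge c\,(n^{5/8})^{-3/2}=c\,n^{-15/16}.\qquad∎$$
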